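# A uniform approach for estimating change-points in the mean of an AR(p) process, up to the unit circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unknown number of changes in the mean of a Gaussian AR($p$) process whose coefficients are unknown and whose roots may be arbitrarily close to the unit circle. We propose a method based on local fits of the exact model, with guarantees that are uniform over the whole stationarity region. It recovers the number of changes under a signal condition that is optimal up to a constant, provided the segments have polylogarithmic length. Localization undergoes an all-or-nothing transition: above an explicit threshold a change-point is found exactly, while below it no estimator improves on the rate given by the long-run variance. We determine the threshold, the probability of success in the critical window, and the sharp threshold for locating a growing number of change-points simultaneously. The method attains all three. Least squares, on the raw or the decorrelated series, can have polynomially large errors where this method is exact.

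## 1 Introduction

Level shifts have to be dated in climate records, geodetic series and economic data, where the noise is often highly persistent. For independent noise the optimal rates are known. A standardized jump $\lambda$ at distance $L$ from its neighbours is detectable when $\lambda^2L\gtrsim\log(n/L)$, and can then be located within $O_P(\lambda^{-2})$ (Verzelen et al., 2023). For dependent noise there are three main lines of work.

- The criteria of the independent case can be kept (Lavielle and Moulines, 2000). Cho and Kirch (2022) allow a growing number of changes, for bounded jumps and noise of bounded variance.
- An autoregression can be fitted and removed (Chakar et al., 2017; Gallagher et al., 2022; Cho and Fryzlewicz, 2024). Our starting point is Chakar (2015, Proposition 3.2). For fixed AR($p$) coefficients and a known, fixed number of changes at distances of order $n$, it gives errors $O_P(1)$ for the locations and $O_P(n^{-1/2})$ for the levels.
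- Unit roots can be treated as a separate case (Harvey et al., 2010; Harvey and Leybourne, 2014). Romano et al. (2022, Theorem 2) prove exact localization for an AR(1) coefficient $e^{-c/n}$ and finitely many jumps of order $\sqrt n$ innovation standard deviations.

These results do not say what is achievable between a fixed autoregression and a unit root. We address this question for the model
$$y_i=\mu_k+\eta_i,\qquad t_k<i\le t_{k+1},\quad 0\le k\le m,\tag{1}$$
where $t_0=0$ and $t_{m+1}=n$. We also observe $y_i=\mu_0+\eta_i$ for $1-p\le i\le0$. The noise is the stationary solution of $a(B)\eta=\epsilon$. Here $B$ is the backshift operator, the $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $a(z)=1-\sum_{r=1}^p\phi_rz^r$ has no zero in the closed unit disc.

Only the upper bound $p\ge1$ on the order is known and fixed. **All other parameters are unknown and may depend on $n$.**

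Let $H_t$ be the indicator of $\{i>t\}$ and put $\theta=a(1)>0$. Then
$$a(B)H_t=\theta H_t+b_t,\qquad \kappa:=\|b_t\|^2=\sum_{j=1}^p(\phi_j+\dots+\phi_p)^2,\tag{2}$$
where $b_t$ is supported on $(t,t+p]$. After decorrelation, a change thus leaves both a step and a short transient. This is well known (Tsay, 1988; Fan et al., 2026), and our results quantify the information in each part. Set
$$\lambda_k=\frac{\mu_k-\mu_{k-1}}\sigma\ne0,\qquad L_k=\min(t_k-t_{k-1},\,t_{k+1}-t_k),\qquad w_k=\frac1{\lambda_k^2\theta^2}.$$
Under the conditions on segment lengths given below, we prove the following.

1. The number of changes is recovered if each satisfies $\lambda_k^2\gtrsim\log n$ or $\lambda_k^2\theta^2L_k\gtrsim\log(n/L_k)$. This cannot be improved (Propositions 4.1 and 4.2).
2. The location error is $O_P(w_k)$. For large $w_k$, it is zero when $\sqrt\kappa|\lambda_k|-\sqrt{2\log w_k}\to+\infty$, and cannot be $o(w_k)$ when this difference tends to $-\infty$ (Propositions 3.1 and 3.2).
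3. Exact recovery of all $m$ locations has a sharp threshold with three regimes (Proposition 3.3).

For Gaussian noise, which Chakar (2015) also needs in order to estimate the coefficients, the rates of that paper are a special case.

Several tools are borrowed. Estimators based on the normalized likelihood are classical (Ibragimov and Has'minskii, 1981; Ritov, 1990). We use the narrowest-first rule of Baranowski et al. (2019), scale-dependent thresholds as in Dümbgen and Spokoiny (2001), and an autoregression refitted in each window as in Fryzlewicz (2024). Our analysis of the transient follows that of orthogonal signals in Gaussian noise (Gallager, 1968).

**Notation.** Intervals consist of integers. We write $\|\cdot\|_J$ and $\langle\cdot,\cdot\rangle_J$ for the Euclidean norm and product on $J$, and omit $J=\mathbb Z$. The norm of a polynomial is that of its coefficients. $G$ is the standard normal distribution function.

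The method has a tuning constant $\beta\ge\beta_0(p)$, with $\beta_0(p)$ sufficiently large. Constants $c,C>0$ depend only on $p$ and $\beta$, and those of Sections 2 and 6.1 only on $p$. Throughout, $n\ge n_0(p,\beta)$.

## 2 Local estimation of the autoregression coefficients

The *window* with centre $s$ and half-width $q$ is $I=(s-q,s+q]\subset(0,n]$. Its candidate locations are $T=\{t:|t-s|\le q/2\}$. For a polynomial $\bar a$ of degree at most $p$ with $\bar a(0)=1$, real numbers $\delta,d$, and $t\in T$, let
$$SS(\bar a,\delta,d,t)=\|\bar a(B)(y-dH_t)-\delta\|_I^2.\tag{3}$$
The roots of $\bar a$ are unconstrained. Put $\hat\sigma^2=\inf SS/(2q)$, and let $(\hat a,\hat\delta,\hat d,\check t)$ be a minimizer. Here and below, undefined estimators are given arbitrary values.

Let $\omega^\pm$ be the probability weights proportional to $(q/8-|i-s\mp3q/4|)_+$, and define
$$\hat\delta^\pm=\langle\omega^\pm,\hat a(B)y\rangle,\qquad \hat\mu^\pm=\hat\delta^\pm/\hat a(1).$$

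Call the window *regular* if $[s-q-p,s+q]$ contains either no change-point, or a single one, $t^\star$, which lies in $T$. In the first case put $t^\star=s$. Let $\mu^-,\mu^+$ be the means on the two sides of $t^\star$, and $\lambda=(\mu^+-\mu^-)/\sigma$. Finally, set
$$\vartheta(q)=\theta+q^{-1/2},\qquad N(q)=q\,\vartheta(q),\qquad Z_I=\max_{J\subset I}\frac{|\langle\epsilon,1_J\rangle|}{\sigma\sqrt q},$$
where the maximum is over intervals. The quantity $N(q)$ acts as an effective sample size, and is never below $\sqrt q$.

**Proposition 2.1.** *There are a constant $A_0$ and an event $\Omega$ with $P(\Omega)\ge1-C/n$ on which the following holds. For every regular window with $N(q)\ge A_0\log n$, the minimum of (3) is attained, and*
$$\|\hat a-a\|+\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le C\sqrt{\frac{\log n}q},\qquad |\hat a(1)-\theta|\le C\vartheta(q)\sqrt{\frac{\log n}{N(q)}},\tag{4}$$
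$$(\hat d/\sigma-\lambda)^2(1+\theta^2q)+\lambda^2(1+\theta^2|\check t-t^\star|)1_{\check t\ne t^\star}\le C\log n,\tag{5}$$
$$\frac{\sqrt q}\sigma\,|\hat\delta^\pm-\hat a(1)\mu^\pm|\le C\Big(Z_I+\frac{\vartheta(q)\log n}{\theta\sqrt{N(q)}}\Big).\tag{6}$$

The proof is in Section 6.1. It uses no bound on the variance or the mixing time of $\eta$.

## 3 Estimation of the change-points and the expectations

Suppose that a window, possibly data-dependent, is attached to each change-point. Let $\mathcal G_k$ be the event that the $k$th window satisfies
$$|s-t_k|\le L_k/10,\qquad L_k/3\le q\le2L_k/3.$$
Section 4 constructs such windows without knowing $m$.

Using the fit on the $k$th window, we define a probability $\hat\pi_k$ on $T$. If $\hat d^2\ge\beta\hat\sigma^2\log n$, it is the point mass at $\check t$. Otherwise,
$$\hat\pi_k(t)\propto\exp\Big\{-\frac1{2\hat\sigma^2}\big\|\hat a(B)\big(y-\hat\mu^--(\hat\mu^+-\hat\mu^-)H_t\big)\big\|_I^2\Big\}.\tag{7}$$
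The estimator $\hat t_k$ is the smallest median of $\hat\pi_k$.

For $t\in U_k=\{t:|t-t_k|\le L_k/2\}$, let $P_t$ be the law of the data when $t_k$ is moved to $t$. Let $\pi_k$ be the likelihood of this family, normalized on $U_k$. It uses the true values of all other parameters. Put
$$E_k=\lambda_k^2(1+\theta^2L_k),\qquad r_k^2=\big(1+\min(\lambda_k^2,\log n)\big)\Big(\frac1{E_k}+\frac{\log^2n}{N(L_k)}\Big).$$
Whatever the coefficients, $r_k\to0$ as soon as $E_k/\log n\to\infty$ and $L_k/\log^6n\to\infty$.

**Proposition 3.1.** *For every $k$ and $x>0$:*

*(a) If $N(L_k)\ge3A_0\log n$ and $\lambda_k^2>2\beta\log n$, then $\hat t_k=t_k$ on $\Omega\cap\mathcal G_k$.*

*(b) Without further assumptions,*
$$\mathbb E\big[1_{\mathcal G_k}\|\hat\pi_k-\pi_k\|_{TV}\big]\le Cr_k,\qquad P\big(\mathcal G_k,\ |\hat t_k-t_k|>xw_k\big)\le C(e^{-cx}+r_k).$$

*(c) If $\theta^2L_k\ge1$ and $N(L_k)\ge\log^2n$, then*
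$$P\Big(\mathcal G_k,\ |\hat\mu^--\mu_{k-1}|+|\hat\mu^+-\mu_k|>\frac{x\sigma}{\theta\sqrt{L_k}}\Big)\le C(e^{-cx^2}+1/n).$$

The next result determines when the rate $w_k$ can be improved.

**Proposition 3.2.** *Let $n\to\infty$ with $\bar w_k=\min(w_k,L_k)\to\infty$ and*
$$\sqrt\kappa\,|\lambda_k|-\sqrt{2\log\bar w_k}\longrightarrow x\in[-\infty,+\infty].$$

*(a) If $r_k\to0$ and $P(\mathcal G_k)\to1$, then $\liminf P(\hat t_k=t_k)\ge G(x)$.*

*(b) For every $R_n=o(\bar w_k)$ and every estimator $\tilde t$, even one that knows all other parameters,*
$$\limsup\ \min_{t\in U_k}P_t(|\tilde t-t|\le R_n)\le G(x).$$

Thus locating a change within $o(\bar w_k)$ is asymptotically as hard as locating it exactly.

For simultaneous recovery with $\theta<1$ and $m\ge1$, put $\kappa_0=\min_{1\le h\le p}\|a(B)1_{(0,h]}\|^2$ and
$$\lambda_\star^2=\max\Big\{\frac{8\log m}{\kappa_0},\frac\Gamma\kappa\Big\},\qquad
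\Gamma=\begin{cases}2\big(\sqrt{\log\theta^{-2}}+\sqrt{\log m}\big)^2&\text{if }m\le\theta^{-2},\\ 4\log(m\theta^{-2})&\text{if }m>\theta^{-2}.\end{cases}$$

**Proposition 3.3.** *Fix $\varepsilon\in(0,1)$. Let $n\to\infty$ and $\theta\to0$, with $L=\min_kL_k\ge\log^4n$ and $\theta^2L\to\infty$.*

*(a) If $\min_k|\lambda_k|\ge(1+\varepsilon)\lambda_\star$ and $P(\bigcap_k\mathcal G_k)\to1$, then $P(\hat t_k=t_k\text{ for all }k)\to1$.*

*(b) If $\max_k|\lambda_k|\le(1-\varepsilon)\lambda_\star$, the probability that any given estimator finds all locations tends to $0$ in the worst case over displacements of the $t_k$ by at most $L/4$. This holds even if all other parameters are known.*

The proofs are in Sections 6.2 to 6.4.

## 4 Selection of the number of change-points

Choose $\alpha\in(0,1/2]$, which may depend on $n$. Consider the windows for which $q\ge\beta\log n$ is a power of two and $s$ is a multiple of $q$. Flag a window if
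$$\inf_{\bar a,\delta}SS(\bar a,\delta,0,s)>2(q+\beta\log n)\hat\sigma^2,\tag{T1}$$
or if
$$q\ge n^{1/3},\qquad \hat a(1)\ge q^{-2/3},\qquad q(\hat\delta^+-\hat\delta^-)^2>\beta\hat\sigma^2\log\frac n{\alpha q}.\tag{T2}$$

Call $[s-2q,s+2q]$ the *enlargement* of a window. Select a narrowest flagged window, discard all windows whose enlargements meet its enlargement, and repeat until no flagged window remains.

Let $s_1<\dots<s_{\hat m}$ be the selected centres, with $s_0=0$ and $s_{\hat m+1}=n$. The $k$th window passed to Section 3 has centre $s_k$ and half-width $\lfloor\frac12\min(s_k-s_{k-1},s_{k+1}-s_k)\rfloor$.

**Proposition 4.1.** *There is $A=A(p,\beta)$ with the following property. Suppose that every change-point satisfies*
$$\frac{\lambda_k^2}{\log n}+\frac{\lambda_k^2\theta^2L_k}{\log(n/(\alpha L_k))}\ge A,\qquad N(L_k)\ge A\log n.\tag{8}$$
*Then, with probability at least $1-\alpha-C/n$, we have $\hat m=m$ and all the events $\mathcal G_k$ hold.*

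The second condition holds for all coefficients when $L_k\ge A^2\log^2n$. The first is necessary up to constants.

**Proposition 4.2.** *There is $c_\star=c_\star(p)>0$ with the following property. Let $L/n\to0$ and*
$$\frac{\lambda^2}{\log n}+\frac{\lambda^2\theta^2L}{\log(n/L)}\le c_\star.$$
*Consider testing $m=0$ against $m=2$, $L_1=L_2=L$, $\lambda_1=-\lambda_2=\lambda$. The smallest possible sum of the two worst-case error probabilities tends to $1$, even if $a$ and $\sigma$ are known.*

*Remark 4.1.* Proposition 4.1 makes Section 3 fully data-driven. For example, (8) holds with $\alpha=1/n$ in Proposition 3.3(a) if $\theta^2L\ge\log n$. It also holds in the setting of Chakar (2015), where $r_k=O(n^{-1/2}\log n)$. Proposition 3.1 then gives the rates $O_P(1)$ and $O_P(n^{-1/2})$ with $m$ unknown.

*Remark 4.2.* We have not optimized $\beta_0$ and $A$, and we do not claim that the polylogarithmic spacing conditions are necessary. When $\theta^2L_k$ stays bounded, our sufficient condition for exact recovery is that of Proposition 3.1(a), without a sharp constant.

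## 5 Examples

**A persistent AR(1) process.** Take $\sigma=1$, $\phi_1=1-n^{-1/4}$, and one change at $\lfloor n/2\rfloor$ with $\lambda^2=\varsigma\log n$. Then $w\asymp\sqrt n/\log n$. For $\varsigma>1$, our estimator is exact with probability tending to one. For $\varsigma<1$, no estimator has worst-case error $o(w)$.

Now give least squares the true parameters. On the decorrelated series, its criterion at displacement $h$ is, up to normalization, $Y(h)+O(\lambda^2\theta)$, where $Y$ is the random walk defined in Section 6.2. On the raw series it is $Y(h)+O(|\lambda|\theta\max_{0\le i\le n}|\eta_i|)$, because $\theta\eta_i=\epsilon_i-\phi_1(\eta_i-\eta_{i-1})$. Both remainders are $o_P(1)$.

By Donsker's theorem, $\max_{|h|\le w}Y(h)$ has an almost surely positive limit in law, whereas $\max_{|h|\le R_n}Y(h)\to0$ in probability for $R_n=o(w)$. So, for every $\varsigma$, both least-squares estimators miss by more than $R_n$ with probability tending to one.

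**A simulation design of Chakar (2015).** Take $(\phi_1,\phi_2)=(-1.2,-0.4)$ and $|\lambda|=2.5$, and let $n\to\infty$. The decorrelated step has successive heights $1,\,2.2,\,2.6,\,2.6,\dots$. The estimator of that paper can be exact only if the first of these observations is closer to the new fitted level than to the old one. This event has limiting probability $G(-0.75)<0.23$.

In the notation of Section 6.2, $K(\pm1)=16.25$ and $K(h)=53.5+42.25(|h|-2)$ for $|h|\ge2$. By Proposition 3.1(b), the mode of $\hat\pi_k$ is exact with limiting probability at least $1-\sum_{h\ne0}G(-\sqrt{K(h)}/2)>0.95$.

## 6 Proofs

By scale equivariance we take $\sigma=1$. Write $\ell=\log n$ and $\nabla=1-B$. The absolute values of the coefficients of $a$ sum to at most $2^p$. In particular, $\theta\le2^p$, $\kappa\le C$ and $N(q)\le Cq$.

### 6.1 Proof of Proposition 2.1

For a polynomial $u$ of degree at most $p$, division by $1-z$ gives
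$$\|u(B)f-u(1)f\|\le C\|u\|\,\|\nabla f\|.\tag{9}$$
The same holds with $B^{-1}$ in place of $B$. We need three lemmas.

**Lemma 6.1.** *Suppose that $\nabla f$ has at most two nonzero entries, at indices $i$ such that $i-1$ and $i$ belong to an interval $J$, possibly $\mathbb Z$. Then $\|a(B)f\|_J\asymp\|\nabla f\|+\theta\|f\|_J$.*

**Lemma 6.2.** *On an event $\Omega$ of probability at least $1-C/n$, the following hold for all intervals $J\subset(0,n]$ and all polynomials $u$ of degree at most $p$.*

*(i) $\big|\|\epsilon\|_J^2-|J|\big|\le C(\sqrt{\ell|J|}+\ell)$.*

*(ii) $|\langle u(B)1_J,\epsilon\rangle|+|\langle a(B)1_J,u(B)\eta\rangle|\le C\sqrt\ell\,(\|u\|+|u(1)|\sqrt{|J|})$.*

*(iii) Let $u(0)=0$ and $v=u(B)\eta+\delta$ with $\delta\in\mathbb R$. If $|J|\ge C\ell$, then $\sqrt{|J|}\,\|u\|\le C\|v\|_J$. If $N(|J|)\ge C\ell$, then $\sqrt{N(|J|)}\,|u(1)|\le C\vartheta(|J|)\|v\|_J$.*

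*(iv) Let $u(0)=0$, $t,t'\in[0,n]$ and $v=u(B)\eta+f$, with $f$ in the span of $1$ and the $H_{t+r},H_{t'+r}$, $0\le r\le p$. Then $|\langle\epsilon,v\rangle_J|\le C\sqrt\ell\,(\|v\|_J+\|u\|)$.*

For the third lemma, fix a regular window and write $N=N(q)$, $\vartheta=\vartheta(q)$. Given $(\bar a,\delta,d,t)$, put
$$u=\bar a-a,\qquad F=\lambda H_{t^\star}-dH_t,\qquad \rho=\|u\|+|u(1)|/\vartheta.$$
On $I$, the residual in (3) is $\epsilon+v$, where $v=u(B)\eta+\bar a(B)F+\text{const}$.

**Lemma 6.3.** *The following hold on $\Omega$, for all sufficiently large $A_0$ and with constants not depending on $A_0$.*

*(a) If $q\ge C\ell$, then $\sqrt q\|u\|\le C\|v\|_I$ and $SS\ge\|\epsilon\|_I^2+\frac12\|v\|_I^2-C\ell$.*

*(b) If $N\ge A_0\ell$, then $\rho\le C\|v\|_I/\sqrt N$. If moreover $\|v\|_I^2\le c_1N$, for a small constant $c_1$, then*
$$(d-\lambda)^2(1+\theta^2q)+\lambda^2(1+\theta^2|t-t^\star|)1_{t\ne t^\star}\le C\|v\|_I^2,\qquad \|u(B)\eta\|_I\le C\frac\vartheta\theta\|v\|_I.$$

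*Proof of Lemma 6.1.* The upper bound follows from (9). Let $i_1<i_2$ be the indices of the nonzero entries; the case of fewer entries is simpler. At $i_1$, the sequence $\nabla a(B)f$ equals $(\nabla f)_{i_1}$. At $i_2$, it equals $(\nabla f)_{i_2}$ plus a bounded multiple of $(\nabla f)_{i_1}$. Hence $\|\nabla f\|\le C\|a(B)f\|_J$, and (9) then bounds $\theta\|f\|_J$. ∎

*Proof of Lemma 6.2.* (i) For $0\le r\le p$, the sum $\sum_{i\in J}\epsilon_i\epsilon_{i-r}$ splits into two sums of independent subexponential variables. By Bernstein's inequality and a union bound, it equals $|J|1_{r=0}+O(\sqrt{\ell|J|}+\ell)$ for all $J$, with probability at least $1-C/n$.

(ii) The process $\tilde\epsilon=a(B^{-1})\eta$ is Gaussian and has the same spectral density as $\epsilon$, so it is a standard white noise. With probability at least $1-C/n$, the sums of $\epsilon$ and of $\tilde\epsilon$ over every interval $J\subset(-p,n+p]$ are therefore $O(\sqrt{\ell|J|})$. Now
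$$\langle a(B)1_J,u(B)\eta\rangle=\langle1_J,u(B)\tilde\epsilon\rangle.$$
Shifting $J$ by at most $p$ changes a sum by at most $2p$ terms. This gives both bounds.

(iii) Let $J'$ be $J$ without its first $p$ points. We have
$$a(B)v=u(B)\epsilon+\theta\delta,\qquad \|a(B)v\|_{J'}\le C\|v\|_J.$$
By the preceding estimates, the Gram matrix of $1,B\epsilon,\dots,B^p\epsilon$ on $J'$ has smallest eigenvalue at least $|J|/2$ when $|J|\ge C\ell$. The first claim follows.

For the second, write $\vartheta_J=\vartheta(|J|)$ and $j=\lceil1/\vartheta_J\rceil$. Let $\psi$ be the unit vector proportional to $\sin(\pi i/(2j))1_{0\le i\le4j}$. It has zero sum, and $\|\nabla\psi\|\le C\vartheta_J$. Place $M\asymp N(|J|)$ translates of $\psi$ on disjoint blocks of $J'$.

The squared norm of the projection of $\epsilon$ on their span is $\chi^2_M$. It exceeds $M/2$ except with probability $e^{-cM}\le n^{-3}$, and we take a union bound over $J$. Let $f$ be this projection, normalized. Then $f$ has zero sum, $\|\nabla f\|\le C\vartheta_J$ and $\langle f,\epsilon\rangle\ge\sqrt{M/2}$. Moreover,
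$$\langle u(B^{-1})f,\epsilon\rangle=\langle f,a(B)v\rangle=\langle a(B^{-1})f,v\rangle.$$
All these test vectors are supported in $J$. Applying (9) on both sides gives
$$|u(1)|\sqrt{M/2}\le C\vartheta_J(\|v\|_J+\|u\|\,\|\epsilon\|_J)\le C\vartheta_J\|v\|_J,$$
where the last step uses (i) and the first claim.

(iv) We use Theorem 1 of Abbasi-Yadkori et al. (2011), in the following form. Let the vectors $X_i$ be predictable, let $\nu>0$, and put $V=\nu\,\mathrm{Id}+\sum_JX_iX_i^T$ and $S=\sum_J\epsilon_iX_i$. With probability at least $1-e^{-x}$,
$$S^TV^{-1}S\le\log\det(V/\nu)+2x.$$

Fix $J,t,t'$. Let $\eta^0$ solve $a(B)\eta^0=\epsilon$ on $J$, with zero values before $J$. The difference $\eta-\eta^0$ solves the homogeneous recursion. So on $J$ we have $v=u(B)\eta^0+f'$, where $f'$ lies in a deterministic space of dimension at most $C$.

The coefficients of $1/a$ are dominated in modulus by those of $(1-z)^{-p}$. Therefore $|\eta^0_i|\le n^p\max_J|\epsilon_i|\le Cn^p\sqrt\ell$, and
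$$\|f'\|_J\le\|v\|_J+Cn^{p+1}\|u\|.$$
Let $X_i$ consist of $\eta^0_{i-1},\dots,\eta^0_{i-p}$ and the $i$th entries of an orthonormal basis of the deterministic space. Take $\nu=n^{-2p-2}$ and $x=5\ell$. Then $\log\det(V/\nu)\le C\ell$, and the Cauchy–Schwarz inequality gives
$$\langle\epsilon,v\rangle_J^2\le C\ell\big(\|v\|_J^2+\nu\|u\|^2+\nu\|f'\|_J^2\big)\le C\ell(\|v\|_J^2+\|u\|^2).$$
A union bound over the $O(n^4)$ triples $(J,t,t')$ completes the proof. ∎

*Proof of Lemma 6.3.* On $(s-q,s-q/2]$, the difference $v-u(B)\eta$ is constant. Lemma 6.2(iii) on this interval gives the bounds on $\|u\|$ and $\rho$. Lemma 6.2(iv) then gives $2|\langle\epsilon,v\rangle_I|\le\frac12\|v\|_I^2+C\ell$, which proves (a).

For the rest of (b), let $I'=(s-q,s+q-p]$ and let $g$ be $F$ minus its average on $I'$. Put
$$f=g1_{I'},\qquad D=\|\nabla g\|+\theta\|g\|_I.$$
Since $g$ has at most two jumps and zero sum on $I'$, we have $\|g\|_\infty\le2\|\nabla g\|$. Hence $\vartheta\|g\|_I\le CD$, and (9) gives
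$$\|a(B)f\|\le CD,\qquad \|u(B)g\|_I\le C\rho D.$$
The vector $a(B)f$ is supported in $I$ and has zero sum. We pair it with
$$v=a(B)g+u(B)g+u(B)\eta+\text{const}.$$

On $I$, the vectors $a(B)f$ and $a(B)g$ differ only at the first $p$ and last $p$ points. Near these points $g$ takes constant values $g_\pm$ with $qg_\pm^2\le C\|g\|_I^2$. There, $a(B)g=\theta g_\pm$ and $|a(B)f|\le C|g_\pm|$. By Lemma 6.1,
$$\langle a(B)f,a(B)g\rangle\ge cD^2-C\theta\|g\|_I^2/q\ge(c-C/N)D^2.$$
Next, $f$ is a combination of the indicators of at most three disjoint intervals. Lemma 6.2(ii) gives
$$|\langle a(B)f,u(B)\eta\rangle|\le C\sqrt\ell\,\rho D\le CD\|v\|_I.$$
Altogether, $(c-C/N-C\rho)D^2\le CD\|v\|_I$. For $c_1$ small and $A_0$ large, this yields $D\le C\|v\|_I$.

The two outer values of $g$ differ by $\lambda-d$, and each is taken on at least $\lfloor q/2\rfloor$ points of $I$. If $t\ne t^\star$, the middle value is taken on $|t-t^\star|\le q$ points and differs from one of the outer values by $\pm\lambda$. The left side of the first inequality in (b) is thus at most $CD^2$.

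Finally, $u(B)\eta=v'+\delta'$ on $I$, where $\delta'$ is constant and $v'=v-\bar a(B)g$ satisfies $\|v'\|_I\le C\|v\|_I$. Pairing with $a(B)1_{I'}$ and using Lemma 6.2(ii),
$$|\delta'|\theta|I'|\le C\vartheta\sqrt q\,(\|v\|_I+\sqrt\ell\,\rho)\le C\vartheta\sqrt q\,\|v\|_I.$$
This proves the second inequality. ∎

*Proof of Proposition 2.1.* The set $\{SS\le\|\epsilon\|_I^2\}$ contains the true parameter. On this set, Lemma 6.3(a) gives $\|v\|_I^2\le C\ell\le c_1N$. By Lemma 6.3 the set is bounded, so the minimum is attained, and it lies in $[\|\epsilon\|_I^2-C\ell,\|\epsilon\|_I^2]$. Now (4) and (5) follow from Lemmas 6.2(i) and 6.3.

For (6), let $u=\hat a-a$ and $\omega=\omega^\pm$. Then
$$\hat\delta^\pm-\hat a(1)\mu^\pm=\langle\omega,\epsilon\rangle+\langle\omega,u(B)\eta\rangle.$$
The weight $\omega$ is a positive combination of indicators of intervals, with total coefficient at most $C/q$. Hence
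$$|\langle\omega,\epsilon\rangle|\le CZ_I/\sqrt q,\qquad |\langle a(B)\omega,u(B)\eta\rangle|\le C\sqrt\ell\,\rho\,\vartheta/\sqrt q.$$
The vector $a(B)\omega-\theta\omega$ has zero sum and norm at most $Cq^{-3/2}$. On its support, $u(B)\eta-v$ is constant. Consequently,
$$\theta\,|\langle\omega,u(B)\eta\rangle|\le C\sqrt{\ell/q}\,(\rho\vartheta+1/q)\le\frac{C\vartheta\ell}{\sqrt{qN}}.\qquad∎$$

### 6.2 Proof of Proposition 3.1

Drop the index $k$, shift time so that $t_k=0$, and write $N=N(L)$. Put $f_h=H_0-H_h$ and
$$x_h=\lambda a(B)f_h=\lambda\theta f_h+\lambda(b_0-b_h),\qquad K(h)=\|x_h\|^2,$$
$$\Lambda(h)=-\langle\epsilon,x_h\rangle-\frac{K(h)}2,\qquad Y(h)=-\lambda\theta\langle\epsilon,f_h\rangle-\frac{|h|}{2w}.$$
For $h\ne0$, Lemma 6.1 and a Gaussian integral give
$$K(h)\asymp\lambda^2+|h|/w,\qquad \mathbb Ee^{\Lambda(h)/2}=e^{-K(h)/8},\tag{10}$$
with constants depending only on $p$. So $\Pi(h)\propto e^{\Lambda(h)}$ defines a probability on $\mathbb Z$, and $\pi=\Pi(\cdot\mid U)$. Both $\Pi(h)$ and $\pi(h)$ are at most $\min(1,e^{\Lambda(h)})\le e^{\Lambda(h)/2}$.

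Let $e^\pm=\hat\mu^\pm-\mu^\pm$, $\bar e=\max|e^\pm|$ and $\hat\lambda=\hat\mu^+-\hat\mu^-$. Let $Z=Z_{(-L,L]}$. The maximal inequality for Gaussian sums gives, for any fixed window,
$$P(Z_I>x)\le2e^{-x^2/16}.\tag{11}$$

**Lemma 6.4.** *There are $c_0>0$ and random variables $X(h)\ge1+|h|/w$ such that*
$$|\Lambda(h)+\lambda\langle\epsilon,b_0\rangle|\le C(1+|\lambda|)X(h),\qquad \mathbb E\sum_h\Pi(h)e^{c_0X(h)}\le C.$$

**Lemma 6.5.** *Suppose that $\theta^2L\ge1$ and $N\ge\ell^2$. On $\Omega\cap\mathcal G$, we have $\bar e\le C(1+Z)/(\theta\sqrt L)$. If also $\bar e\le|\lambda|$, the weights (7) are proportional to $e^{\hat\Lambda(h)}$, where for $h\in T$*
$$\Big|\hat\Lambda(h)-\frac{\hat\lambda}\lambda\Lambda(h)\Big|\le C\frac{\bar e}{|\lambda|}\frac{|h|}w+C\sqrt{\frac\ell N}\Big(\sqrt{\ell K(h)}+K(h)\Big).\tag{12}$$

*Proof of Lemma 6.4.* Define
$$Y^*=\sup_h\big(|\lambda\theta\langle\epsilon,f_h\rangle|-|h|/w\big),\qquad X(h)=1+|h|/w+Y^*+|\langle\epsilon+x_h,b_h\rangle|.$$
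Since $\|b_0\|=\|b_h\|$, both $\lambda\langle x_h,b_h\rangle$ and $-K(h)/2$ equal $-\lambda^2\|b_0-b_h\|^2/2$ up to $O(\lambda^2\theta+|h|/w)$. Both vanish at $h=0$. For $h\ne0$, we have $\lambda^2\theta=|\lambda|/\sqrt w\le|\lambda|(1+|h|/w)$. The first claim follows.

For the second, by Hölder's inequality it suffices to treat each term of $X$ separately. The exponential martingale inequality gives $P(Y^*>x)\le4e^{-2x}$.

Let $\mathbb E_h$ refer to observing $z=\epsilon+\lambda a(B)H_h$ on $\mathbb Z$. These laws are mutually absolutely continuous, and $\Pi$ is their normalized likelihood. If $\Psi(z,h)\ge0$ is invariant under joint shifts of $z$ and $h$, then
$$\mathbb E_0\sum_h\Pi(h)\Psi(z,h)=\sum_h\mathbb E_h[\Pi(0)\Psi(z,h)]=\sum_h\mathbb E_0[\Pi(-h)\Psi(z,0)]=\mathbb E_0\Psi(z,0).\tag{13}$$
Under $\mathbb E_0$, we have $\langle\epsilon+x_h,b_h\rangle=\langle z-\lambda a(B)H_h,b_h\rangle$. By (13), this variable is $\mathcal N(0,\kappa)$ when $h$ is drawn from $\Pi$.

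It remains to treat $|h|/w$. If $\lambda^2\theta\ge1$, then $w\le\lambda^2$, and (10) gives, for small $c$,
$$\mathbb E\sum_h\Pi(h)e^{c|h|/w}\le1+Cwe^{-c\lambda^2}\le C.$$
If $\lambda^2\theta<1$, let $\tilde t$ maximize a function with increments $Q(h)-Q(h-1)=-\lambda\theta(z_h-\lambda\theta/2)$. This estimator is shift-equivariant, and $|Q(h)-Q(0)-Y(h)|\le C\lambda^2\theta\le C$. As $e^{Y/2}$ is a supermartingale on each side of $0$,
$$P(|\tilde t|\ge x)\le P\Big(\sup_{|h|\ge x}Y(h)\ge-C\Big)\le Ce^{-x/(8w)}.$$
By (13), $\tilde t-h$ has the law of $\tilde t$ when $h$ is drawn from $\Pi$. We conclude from $|h|\le|\tilde t-h|+|\tilde t|$. ∎

*Proof of Lemma 6.5.* The window is regular, $q\asymp L$ and $\vartheta(q)\le C\theta$. By (4), $\hat a(1)\ge\theta/2$, and (6) gives the bound on $\bar e$.

Put $g_h=\lambda f_h/2-e^--(e^+-e^-)(H_0+H_h)/2$ and
$$Q_{\bar a}(h)=\hat\lambda\,\langle\bar a(B)f_h,\bar a(B)(\eta+g_h)\rangle.$$
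Expanding the square in (7) shows that we may take $\hat\Lambda=-Q_{\hat a}/\hat\sigma^2$. By telescoping,
$$\langle a(B)f_h,a(B)1\rangle=\langle a(B)f_h,a(B)(H_0+H_h)\rangle=\theta^2h.$$
Hence we have the exact identity
$$-Q_a(h)=\frac{\hat\lambda}\lambda\Big(\Lambda(h)+\frac{e^++e^-}{2\lambda}\,\frac hw\Big).$$

We now compare $Q_{\hat a}$ with $Q_a$. Let $u=\hat a-a$, so that $\rho\le C\sqrt{\ell/N}$, and let $h\ne0$ and $D_h=(1+\theta^2|h|)^{1/2}$. By (9), $\|u(B)f_h\|\le C\rho D_h$. By Lemma 6.3(b), $\|u(B)\eta\|_I\le C\sqrt\ell$. With Lemma 6.2(ii), this shows that each of
$$\langle u(B)f_h,\epsilon\rangle,\qquad \langle a(B)f_h,u(B)\eta\rangle,\qquad \langle u(B)f_h,u(B)\eta\rangle$$
is $O(\sqrt\ell\,\rho D_h)$.

The filtered versions of $f_h$ are supported in an interval $J\subset I$ of length $|h|+p$. Since $\|g_h\|_\infty+\|\nabla g_h\|\le C|\lambda|$, (9) gives
$$\|a(B)g_h\|_J\le C|\lambda|D_h,\qquad \|u(B)g_h\|_J\le C\rho|\lambda|D_h.$$
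As $\lambda^2D_h^2\asymp K(h)$, we obtain $|Q_{\hat a}-Q_a|\le C\rho(\sqrt{\ell K}+K)$. Likewise $|Q_a|\le C(\sqrt{\ell K}+K)$, by Lemma 6.2(ii) with $u=a$. Finally, $|\hat\sigma^{-2}-1|\le C\sqrt{\ell/N}$, and (12) follows. ∎

*Proof of Proposition 3.1.* Part (c) follows from Lemma 6.5 and (11).

Suppose that $N\ge3A_0\ell$, and work on $\Omega\cap\mathcal G$. For $\beta$ large, (4) and (5) give two implications:
$$\begin{aligned}&\text{if the point mass is used, then }\lambda^2\ge\beta\ell/2\text{ and }\check t=0;\\&\text{if (7) is used, then }\lambda^2\le2\beta\ell.\end{aligned}\tag{14}$$
This proves (a).

For (b), we may assume that $r$ is below a small constant. In particular $N\ge\ell^2$. Note also that $1/n\le Cr$. If $\lambda^2\ge\beta\ell/2$, then (10) gives
$$\mathbb E(1-\pi(0))\le\sum_{0<|h|\le n}e^{-K(h)/8}\le1/n.$$
So the outcomes on which the point mass is used contribute $O(1/n)$ to the expected total variation distance. This settles (b) when $\lambda^2>2\beta\ell$.

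Now let $\lambda^2\le2\beta\ell$. Then $r^2\ge c(1+\lambda^2)/E$, which implies $\theta^2L\ge1$ and $w/L\le Cr^2$. On $\mathcal G$, both $T$ and $U$ contain $\{|h|\le L/15\}$. By Lemma 6.4,
$$\mathbb E\,\Pi(|h|>L/15)\le Cw/L\le Cr.\tag{15}$$

Put $\zeta=(1+Z)r$, so that $\mathbb E\zeta^2\le Cr^2$. Lemma 6.5 gives $\bar e(1+1/|\lambda|)\le C\zeta$. We discard the event that $\zeta$ exceeds a small constant, which has probability $O(r)$.

We have $K(h)\le C(1+\lambda^2)(1+|h|/w)$ and $1+\lambda^2\le C\ell$. So the right side of (12) is at most $C\zeta X(h)$. By the first part of Lemma 6.4, the weights (7) are proportional to
$$\Pi(h)e^{\psi(h)}1_T(h),\qquad\text{with }|\psi(h)|\le C\zeta X(h)\le c_0X(h)/4.$$
When these weights are used,
$$\|\hat\pi-\Pi\|_{TV}\le\sum_h\Pi(h)\big|e^{\psi(h)}1_T(h)-1\big|\le\Pi(T^c)+C\zeta\sum_h\Pi(h)e^{c_0X(h)/2}.$$
By (15), Lemma 6.4 and the Cauchy–Schwarz inequality, this contributes $O(r)$ in expectation. Since $\|\pi-\Pi\|_{TV}=\Pi(U^c)$, we obtain the first claim of (b), together with
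$$\mathbb E\big[1_{\mathcal G}\|\hat\pi-\Pi\|_{TV}\big]\le Cr\qquad\text{when }\lambda^2\le2\beta\ell.\tag{16}$$
If $|\hat t|>xw$, then $\hat\pi(|h|>xw)\ge1/2$. The second claim follows from (16), Lemma 6.4 and Markov's inequality. ∎

### 6.3 Proof of Proposition 3.2

Put $\gamma=\sqrt\kappa|\lambda|$ and $\xi_h=\lambda\langle\epsilon,b_h\rangle/\gamma$, or $\xi_h=\epsilon_{h+1}$ if $\kappa=0$. These variables are standard normal, and independent at indices at least $p$ apart.

(a) By Proposition 3.1(a), we may assume that $\lambda^2\le2\beta\ell$. Then $w/L\to0$, so $\bar w=w$ eventually. We may also assume that $x>-\infty$. It follows that $\gamma\to\infty$, $\theta=1/(|\lambda|\sqrt w)\to0$ and $\kappa\ge(1-\theta)^2\to1$. In particular, $\lambda^2\theta=o(\gamma)$. Uniformly in $|h|\ge p$,
$$\Lambda(h)=Y(h)+(\gamma\xi_h-\gamma^2/2)-(\gamma\xi_0+\gamma^2/2)+o(\gamma).$$
We have $\sup Y=O_P(1)$, because $e^Y$ is a martingale on each side of $0$. Also, $\sum_{p\le|h|\le\gamma w}e^{\gamma\xi_h-\gamma^2/2}$ has expectation at most $2\gamma w$. Therefore
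$$\log\sum_{p\le|h|\le\gamma w}e^{\Lambda(h)}\le-\gamma\Big(\xi_0+\frac{\gamma^2-2\log w}{2\gamma}+o_P(1)\Big).$$
The fraction tends to $x$. The $\Pi$-masses of $\{0<|h|<p\}$ and $\{|h|>\gamma w\}$ tend to zero in probability, by (10) and Lemma 6.4. Thus $\liminf P(\Pi(0)\ge3/4)\ge G(x)$, and (16) gives (a).

(b) Fix $\nu\in(0,1/2)$ and put $M=\lfloor\nu\bar w/p\rfloor$. Consider the locations $h=jp$, $1\le j\le M$, all of which lie in $U$. The initial observations are independent of $\epsilon_1,\dots,\epsilon_n$ and carry no information on $h$. After subtracting a known vector, $a(B)y$ equals $\epsilon+\lambda b_h-\lambda\theta f_h$. Removing the last term changes its law by at most $\sqrt\nu$ in total variation.

The resulting law has density $e^{\gamma\xi_{jp}-\gamma^2/2}$ with respect to that of $\epsilon$. Put
$$\tau=\sqrt{2\log M}-\nu,\qquad W_j=e^{\gamma\xi_{jp}-\gamma^2/2}1_{|\xi_{jp}|\le\tau}.$$
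The $W_j$ are i.i.d., with $\mathbb EW_j\le1$ and $W_j\le e^{\tau^2/2}$, so their variance is at most $e^{\tau^2/2}$. The indices $j$ with $|\tilde t-jp|\le R_n$ form a run of length at most $2R_n+1$. The probability of success, averaged over $j$, is therefore at most
$$\sqrt\nu+P(|\gamma+\xi_0|>\tau)+\frac{2R_n+1}M+\frac2M\,\mathbb E\max_{i\le M}\Big|\sum_{j\le i}(W_j-\mathbb EW_j)\Big|.$$
By Doob's inequality, the last term is at most $4(e^{\tau^2/2}/M)^{1/2}\to0$. The whole bound tends to $\sqrt\nu+G(x+\nu)$. Let $\nu\to0$. ∎

### 6.4 Proof of Proposition 3.3

Here $\kappa\asymp\kappa_0\asymp1$, $N(L)/\ell^2\to\infty$, and $\lambda_\star^2\ge c\log(m\theta^{-2})\to\infty$. All $o(\cdot)$ terms below are uniform in $k$.

(a) By (14), it suffices to consider the windows on which (7) is used. By (11), the maximum over $k$ of the variables $Z$ is $O_P(\sqrt{\log(2m)})$. By Lemma 6.5, $\bar e/|\lambda|=o(1)$ for all $k$, on an event of probability tending to one.

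Fix $\nu>0$, small in terms of $\varepsilon$, and put $\Lambda_\nu=\Lambda+\nu K$. On that event, (12) gives $\hat\Lambda(h)\le(\hat\lambda/\lambda)\Lambda_\nu(h)$, where $\hat\lambda/\lambda=1+o(1)$.

A direct calculation shows that
$$\Gamma=\inf_{0<\varrho\le1}2(1+\varrho)\big(\log\theta^{-2}+\varrho^{-1}\log m\big).$$
Choose $\varrho\in[\varepsilon,1]$ at which this expression is at most $(1+\varepsilon)\Gamma$, and put $\tau=1/(1+\varrho)$.

If $\hat t\ne0$, then $\sum_{h\in T\setminus\{0\}}e^{\hat\Lambda(h)}\ge1$. Since $\tau\le\hat\lambda/\lambda$ eventually, this implies $\sum_{h\ne0}e^{\tau\Lambda_\nu(h)}\ge1$. One of the three sums over $0<|h|<p$, over $h\ge p$ and over $h\le-p$ is then at least $1/3$. We show that each of these events has probability $o(1/m)$.

For the first, (10) and Markov's inequality give the bound
$$C\exp\{-(1/8-\nu/2)\kappa_0\lambda^2\}=o(1/m).$$

For $h\ge p$, split $x_h=x'+x_h''$, where $x'$ is the restriction of $x_h$ to $(0,p]$. This part does not depend on $h$. By (2),
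$$\|x'\|^2=\gamma^2(1+o(1)),\qquad \|x_h''\|^2=\gamma^2(1+o(1))+|h|/w.$$
The same holds for $h\le-p$. Condition on $\epsilon_1,\dots,\epsilon_p$ and apply Jensen's inequality:
$$\begin{aligned}\mathbb E\Big(\sum_{h\ge p}e^{\tau\Lambda_\nu(h)}\Big)^\varrho
&\le e^{-\varrho\tau(1-\varrho\tau-2\nu)\|x'\|^2/2}\Big(\sum_{h\ge p}e^{-\tau(1-\tau-2\nu)\|x_h''\|^2/2}\Big)^\varrho\\
&\le C_\varepsilon\,\theta^{-2\varrho}\exp\{-\varrho\tau\gamma^2(1-4\nu-o(1))/2\}.\end{aligned}$$
Here we used $w\le\theta^{-2}$. By the choice of $\varrho$, $m\theta^{-2\varrho}\le\exp\{\varrho\tau(1+\varepsilon)\Gamma/2\}$, while $\gamma^2\ge(1+\varepsilon)^2\Gamma$. The bound is thus $o(1/m)$. Markov's inequality and a union bound over $k$ prove (a).

(b) Give the $m$ displacements independent priors. The likelihood factorizes over $k$, so the Bayes probability of complete success is the product of the individual ones. Decreasing $|\lambda_k|$ amounts to adding noise, so we may take $|\lambda_k|=(1-\varepsilon)\lambda_\star$.

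We argue along subsequences. It suffices to find a prior whose Bayes error $P_e$ satisfies $mP_e\to\infty$, or $P_e\to1$ if $m$ is bounded.

Suppose first that $\lambda_\star^2=8\log m/\kappa_0$, so that $m\to\infty$. Take two equally likely locations at the distance that attains $\kappa_0$. Then
$$P_e=G(-\sqrt{\kappa_0}|\lambda|/2)=m^{-(1-\varepsilon)^2+o(1)}.$$

Otherwise, $\gamma=(1-\varepsilon)\sqrt\Gamma$. Take the uniform prior on $M=\lceil\theta^{-2}/\log(1/\theta)\rceil$ locations spaced $p$ apart. We have $pM\le L/4$, $\theta^2M\to0$ and $\log M\sim\log\theta^{-2}$. The Bayes rule is maximum likelihood.

Measure $h$ from the true location. For the other $M-1$ locations, $K(h)=2\gamma^2(1+o(1))$. For fixed $\nu>0$, the maximal inequality gives
$$P\Big(\max_{|h|\le pM}|\lambda\theta\langle\epsilon,f_h\rangle|>\nu\gamma^2\Big)\le4\exp\Big(-\frac{\nu^2\kappa\gamma^2}{2pM\theta^2}\Big)=o(1/m).$$
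Put $\varsigma=1-\varepsilon/2$, and let $\xi^*$ be the maximum of the $M-1$ other variables $\xi_h$. For $\nu$ small, we get
$$P_e\ge P(\xi^*-\xi_0>\varsigma\sqrt\Gamma)-o(1/m).$$

If $m\le\theta^{-2}$, note that $\xi^*-\varsigma\sqrt{2\log\theta^{-2}}\to\infty$ in probability. The last probability therefore tends to $1$ for bounded $m$, and is at least $m^{-\varsigma^2+o(1)}$ when $m\to\infty$.

If $m>\theta^{-2}$, require both $\xi^*$ and $-\xi_0$ to exceed $\varsigma\sqrt\Gamma/2$. This has probability at least $c\min(g,Mg^2)$, where $g=(m\theta^{-2})^{-\varsigma^2/2+o(1)}$. Both $mg$ and $mMg^2$ tend to infinity. ∎

### 6.5 Proof of Proposition 4.1

There are at most $n/q$ windows of half-width $q$. By (11), with probability at least $1-\alpha$, all of them satisfy $Z_I^2\le48\log(n/(\alpha q))$. We work on the intersection of this event with $\Omega$. In this proof, $c$ and $C$ depend only on $p$. By Lemma 6.2(i), $q\le\|\epsilon\|_I^2\le3q$.

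Consider a regular window with $q\ge n^{1/3}$. By (4), $\hat\sigma^2\in[1/2,2]$ and
$$|\hat a(1)-\theta|\le(\theta+q^{-2/3})/4.\tag{17}$$
If $\hat a(1)\ge q^{-2/3}$, then $\theta\ge q^{-2/3}/2$. The last term of (6) is then $O(\ell q^{-1/12})=O(1)$, and so
$$\sqrt q\,|\hat\delta^+-\hat\delta^--\hat a(1)\lambda|\le C\sqrt{\log(n/(\alpha q))}.\tag{18}$$

*Windows without a change.* Suppose that the enlargement contains no change-point. The left side of (T1) is at most $\|\epsilon\|_I^2$, while Lemma 6.3(a) gives $2q\hat\sigma^2\ge\|\epsilon\|_I^2-C\ell\ge q/2$. So (T1) fails for large $\beta$. By (18), (T2) fails too.

*A flagged window for each change.* Let $q_k$ be the largest power of two not exceeding $L_k/20$. Consider the window of half-width $q_k$ whose centre is nearest to $t_k$. For large $A$, it belongs to our family, is regular, and has $N(q_k)\ge A_0\ell$.

Suppose that $E_k\ge A\ell/4$. Apply Lemma 6.3 with $d=0$ and $t=t_k$. The left side of (T1) is at least
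$$\|\epsilon\|_I^2+c\min(E_k,N(L_k))-C\ell.$$
The right side is at most $\|\epsilon\|_I^2+3\beta\ell$. Hence (T1) holds for large $A$.

Suppose instead that $E_k<A\ell/4$. Then $\lambda_k^2<A\ell/4$, and (8) gives
$$\tfrac34A\log(n/(\alpha L_k))\le\lambda_k^2\theta^2L_k<A\ell/4.$$
It follows that $L_k>n^{2/3}$ and $\theta^2L_k\ge1/\ell$. Thus $q_k\ge n^{1/3}$ and $\theta\ge2q_k^{-2/3}$. By (17), $\hat a(1)\ge\theta/2\ge q_k^{-2/3}$. Hence $q_k\hat a(1)^2\lambda_k^2\ge cA\log(n/(\alpha q_k))$, and (18) gives (T2).

*The selection.* We claim that the enlargement of each selected window contains a new change-point $t_k$, and that its half-width is at most $q_k$. Such an enlargement lies within $L_k/5$ of $t_k$, so it contains no other change-point.

Assume the claim for the earlier selections, and let $t_k$ be a change-point not yet found. The enlargement of its flagged window lies within $L_k/8$ of $t_k$. Since $|t_j-t_k|\ge\max(L_j,L_k)$ for $j\ne k$, that window has not been discarded.

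The next selected enlargement must contain a change-point, which is new by disjointness. The narrowest-first rule then bounds its half-width, proving the claim. The same argument shows that the procedure stops only when every change-point has been found.

Hence $\hat m=m$ and $|s_k-t_k|\le2q_k\le L_k/10$. Each gap between consecutive centres is within a fifth of the true gap. The final half-widths therefore lie in $[0.4L_k-1,\,0.6L_k]$, and every $\mathcal G_k$ holds. ∎

### 6.6 Proof of Proposition 4.2

Compare the zero mean with the mixture of the means $\lambda1_{(j,j+L]}$, where $j$ is uniform on $[n/4,n/2]$. After decorrelation, these means are
$$g_j=\lambda\theta1_{(j,j+L]}+\lambda(b_j-b_{j+L}).$$
The chi-square divergence of the mixture from the null law is $\mathbb Ee^{\langle g_j,g_{j'}\rangle}-1$, where $j'$ is an independent copy of $j$.

The scalar product vanishes when $|j-j'|\ge L+p$. It is always at most $\|g_j\|^2\le Cc_\star\ell$. Unless $|j-j'|$ is within $p$ of $0$ or of $L$, an event of probability $O(1/n)$, the transients are orthogonal. In that case,
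$$\langle g_j,g_{j'}\rangle\le\lambda^2\theta^2L+C\lambda^2\theta\le C(\lambda^2\theta^2L+\lambda^2/L)\le Cc_\star\log(n/L),$$
because $\ell/L\le1+\log(n/L)$. The divergence is thus at most
$$Cn^{Cc_\star-1}+C(L/n)^{1-Cc_\star},$$
with $C$ depending only on $p$. For small $c_\star$ this tends to zero, and so does the total variation distance. ∎
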